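# No Halfway House: The Likelihood Principle, Consistency, and Implicit Priors

Claude

*Autonomous unpublished manuscript*

## 1 The Likelihood Principle

The **likelihood principle** (LP) says that data with proportional likelihood functions warrant the same conclusions, whichever experiments produced them. Bayesians obey it automatically, and likelihoodists hope to obey it without adopting a prior. Savage, commenting on Birnbaum [1962], predicted that this "halfway house" would not be occupied for long. Berger and Wolpert [1988, p. 141] suspected that only robust Bayesian analysis implements LP satisfactorily.

Yet LP does not entail Bayesianism. Maximum likelihood estimation obeys it, and *Qualitative, Objective Likelihoodism* [QUOL] derives a version of it for agents whose beliefs are not even additive (see also Mayo-Wilson and Saraf [2020]). That paper notes that Bayesians have a further claim to objectivity, since consistency theorems assure them of learning the truth. It leaves open whether likelihoodists can make a comparable claim (§2.5), and whether consistency theorems extend to agents who satisfy weaker coherence axioms (§4). Can one obey LP, and be assured of learning the truth, without having a prior?

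In this paper, I prove that one cannot. A consistency theorem says that a method finds the truth unless the truth lies in some negligible set. I consider only experiments in which a method tailored to the experiment needs no exceptions at all. I show that, for any method obeying LP, the sets that must be neglected are exactly the null sets of a measure. The method is not assumed to be coherent, continuous, or even measurable.

In section two, I treat estimation. Theorem 1 assigns an implicit prior to every estimator that obeys LP, and it yields a converse to Doob's [1949] consistency theorem. Theorem 2 characterizes the estimators that obey LP and are almost everywhere consistent. They are those that follow the posterior of one fixed Bayesian whenever that posterior is sufficiently concentrated.

In section three, I dispense with numerical likelihoods. Theorem 3 shows that a qualitative agent, whatever axioms she satisfies, can be almost sure of learning the truth only if her null events are those of a countably additive probability. Theorem 4 gives two non-numerical conditions that suffice for such learning. Proofs of the theorems are in the appendix.

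## 2 Consistency and Implicit Priors

### 2.1 Experiments and Estimators

In this section, the set $\Theta$ of simple hypotheses is a compact metric space with metric $d$. An **experiment** is an infinite sequence of observations, each with countably many possible values. Every finite string $s$ of values has a Borel **likelihood function** $\ell_s(\theta)=P_\theta(s)$. An experiment is **regular** if only finitely many strings of each length can occur, and their likelihood functions are continuous and strictly positive.

An **estimator** $T$ assigns a point of $\Theta$ to each experiment and string. I write $T_n$ for the estimate after $n$ observations. The estimator **obeys LP** if strings with proportional likelihood functions, from the same experiment or different ones, receive the same estimate. In that case I write the estimate as $T(\ell)$. For instance, a **Bayes estimator** for a prior $Q$ selects, as a function of the posterior, a point that minimizes posterior expected distance from $\theta$.

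The estimator is **consistent at** $\theta$ in an experiment if $T_n\to\theta$ in $P_\theta$-probability. The remaining values of $\theta$ form its **failure set**, which is Borel. An experiment is **solvable** if some estimator, which need not obey LP, has an empty failure set. Call $Z\subseteq\Theta$ **exceptional for** $T$ if there is a single solvable regular experiment in which $T$ is inconsistent at every point of $Z$.

### 2.2 The Implicit Prior of an Estimator

By Doob's theorem, every set that is exceptional for a Bayes estimator has prior probability zero. One might expect other estimators to have exceptional sets of quite different kinds. They do not.

**Theorem 1** *If $T$ obeys LP, there is a finite Borel measure $\pi_T$ on $\Theta$ such that a set is exceptional for $T$ if and only if it is $\pi_T$-null. If $T$ is a Bayes estimator for $Q$, one may take $\pi_T=Q$.*

The measure $\pi_T$ is determined up to mutual absolute continuity, and I call it the **implicit prior** of $T$. If it is nonzero, it can be normalized, and $T$ has exactly the same exceptional sets as a Bayes estimator. If it is zero, there is a solvable experiment in which $T$ is inconsistent everywhere.

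Any notion of a negligible set can be represented by a **$\sigma$-ideal**: a nonempty family of Borel sets closed under Borel subsets and countable unions. A $\sigma$-ideal is **proper** if it does not contain $\Theta$.

**Corollary 1** *Let $\mathcal N$ be a proper $\sigma$-ideal. The following are equivalent:*

1. *Some estimator obeying LP has its failure set in $\mathcal N$ in every solvable regular experiment.*
2. *$\mathcal N$ is the family of Borel null sets of a probability measure.*

So "almost everywhere with respect to a prior" is the only guarantee of this kind that is compatible with LP.

**Example 1:** Let $\theta\in[1/3,2/3]$ be the bias of a coin, and let $T$ be any estimator obeying LP. The biases at which $T$ is consistent in every solvable regular experiment are the atoms of $\pi_T$, so there are only countably many. Further, every finite measure on an interval vanishes on some dense $G_\delta$ set. Hence there is one solvable regular experiment in which $T$ fails on a comeager set of biases. In the experiments I construct, every other observation (after an initial randomization) can be taken to be an ordinary toss of the coin. A frequentist can discard the rest and report the proportion of heads.

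**Example 2:** In the same setting, maximum likelihood has implicit prior zero. The reason is that a thin spike in the likelihood function moves the maximizer while barely changing any given integral.

### 2.3 Following a Bayesian

Theorem 1 concerns where an estimator fails. The next result concerns what it says at finite sample sizes. Let $B(\theta,\eta)$ be the open ball of radius $\eta$ around $\theta$. Say $T$ **follows** the prior $Q$ **on** $S\subseteq\Theta$ if for every $r>0$ there is $\eta>0$ such that

$$Q\big(S\cap B(\theta,\eta)\mid s\big)>1-\eta \quad\text{implies}\quad d(T(\ell_s),\theta)<r$$

for all $\theta\in S$, all regular experiments, and all strings $s$. Neither $Q$ nor $\eta$ may depend on the experiment or the sample size.

**Theorem 2** *Suppose $T$ obeys LP, and let $\pi$ be a probability measure on $\Theta$. The following are equivalent:*

1. *In every solvable regular experiment, $T$ is consistent at $\pi$-almost every $\theta$.*
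2. *There is a prior $Q$ with $\pi\ll Q$ such that, for every $\varepsilon>0$, $T$ follows $Q$ on a compact set $S$ with $\pi(S)>1-\varepsilon$.*

Suppose a likelihoodist claims that her estimator of a coin's bias is consistent at Lebesgue-almost every value, in every solvable experiment. Then there is one Bayesian whose confident conclusions she reproduces, in all regular experiments at once, outside a set of biases of arbitrarily small length. She remains free to differ when that Bayesian is unsure.

### 2.4 Likelihoodism, Bayesianism, and Reliability

Implicit priors also govern agreement. Say $T'$ **merges with** $T$ if, in every solvable regular experiment, $d(T_n,T'_n)\to0$ in probability for all $\theta$ outside a set that is exceptional for $T$.

**Corollary 2** *If $T$ and $T'$ obey LP, then $T'$ merges with $T$ if and only if $\pi_T\ll\pi_{T'}$.*

This is agreement about estimates, which is weaker than the agreement in Blackwell and Dubins [1962]. But their condition of absolute continuity is here necessary and sufficient for agents who never wrote down a prior.

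How do these results compare with earlier ones? The closest is due to Robins and Ritov [1997]; see also Ritov et al. [2014]. They give an infinite-dimensional sampling problem in which estimators that ignore the known sampling probabilities, as LP requires, cannot be uniformly consistent, although a simple frequentist estimator is. Theorem 1 shows that the conflict arises for pointwise consistency and a single real parameter, and it determines exactly how much consistency can be retained.

Other negative results concern particular methods. Bahadur [1958] and Ferguson [1982] treat maximum likelihood. Freedman [1965] and Belot [2013] exhibit comeager failure sets for Bayesians, and Example 1 shows that no one who obeys LP avoids such sets. Huttegger et al. [2025] start from a computable prior and relate consistency to Schnorr randomness, an effective relative of the last sentence of Theorem 1. In the first sentence of Theorem 1, by contrast, the existence of a prior is the conclusion.

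Priors have also been derived from admissibility [Wald, 1950] and from coherence [Heath and Sudderth, 1978], and I borrow from that tradition the use of a separating hyperplane. Those arguments assume optimality or coherence within a given experiment, and the resulting prior may vary with the experiment. Here one prior serves all experiments, and only convergence is demanded.

## 3 Qualitative Consistency

The proofs of Theorems 1 and 2 add and rescale numerical likelihoods. A qualitative agent may have no such numbers, so one might hope that she escapes the conclusion. To test that hope, I now allow only evidence of the form "the true hypothesis lies in $E$."

Let $\Theta$ be any standard Borel space, and call its Borel subsets **events**. An **inquiry** is a sequence $\Pi_1,\Pi_2,\dots$ of countable partitions of $\Theta$ into events, each refining the last. At stage $n$, one learns which cell of $\Pi_n$ contains $\theta$.

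An **agent** returns a verdict, accept or reject, for each Borel hypothesis $H$ and each nonempty event $E$ that she might learn. Her verdict depends on $E$ and not on the inquiry that delivered it. This is LP restricted to likelihood functions with values 0 and 1, and it is my only assumption about her. For example, any ordering of suppositional beliefs defines an agent, whichever axioms of [QUOL] it satisfies: she accepts $H$ just in case $H^c|E<H|E$.

An agent **converges** at $\theta$ if her verdicts on $H$, given the successive cells containing $\theta$, are eventually correct. An inquiry **decides** $H$ if some rule for issuing verdicts, which may be tailored to the inquiry, converges at every $\theta$. Given a $\sigma$-ideal $\mathcal N$ of null events, an agent is **$\mathcal N$-consistent for $H$** if, in every inquiry that decides $H$, the set on which she fails to converge is in $\mathcal N$.

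### 3.1 A Qualitative Converse

**Theorem 3** *Let $\mathcal N$ be a proper $\sigma$-ideal. The following are equivalent:*

1. *Some agent is $\mathcal N$-consistent for every hypothesis.*
2. *There is a countably additive probability measure $Q$ with $\mathcal N=\{E:Q(E)=0\}$.*

*If $\mathcal N$ contains every singleton, then 2 already follows if some agent is $\mathcal N$-consistent for one hypothesis $H$ with $H,H^c\notin\mathcal N$.*

Thus, however far the coherence axioms are weakened, the consistency defense of objectivity extends only to agents who agree with some Bayesian about which events are negligible.

It is essential that the inquiry varies. Along the fixed inquiry that reveals a sequence one term at a time, density theorems hold for the meager sets and for several other ideals that come from no measure [Müller et al., 2019]. Convergence to the truth along that inquiry also does not force a probability to be countably additive [Nielsen, 2021; Khan et al., 2026].

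The proof first extracts a continuous *sub*measure from the agent's verdicts. That is not enough, since Talagrand [2008] constructed a continuous submeasure whose null sets are not those of any measure. The second half of the proof shows that consistency excludes such examples.

Theorem 3 also applies to iid sampling. Given an inquiry, let each trial choose $k\geq1$ with probability $2^{-k}$ and report $k$ together with the true cell of $\Pi_k$. After $m$ trials, the likelihood function is proportional to the indicator of the cell at the highest level drawn. That level tends to infinity, and for $m=2^k$ it equals $k$ with probability tending to $e^{-1}-e^{-2}>0$. So a test obeying LP is consistent at $\theta$ in the iid experiment exactly when the corresponding agent converges at $\theta$ in the inquiry.

### 3.2 Which Axioms Suffice?

Theorem 3 cannot be strengthened to say that a consistent agent's whole ordering is probabilistic.

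**Example 3:** Let $Q_1$ have density $2/3$ on the left half of $[0,1]$ and $4/3$ on the right, and let $Q_2$ be its mirror image. Put $v=\min(Q_1,Q_2)$, and order the expressions $A|B$ by $v(A\cap B)/v(B)$. Each half of the interval is strictly less likely than both $[1/4,3/4]$ and its complement, so the additivity axiom C5 of [QUOL] fails. Yet whenever $Q_1$ and $Q_2$ return the same verdict, this agent returns it too. She is therefore consistent outside Lebesgue null sets.

Nor does one need a measure in order to prove consistency. Consider two conditions on an agent's verdicts about $H$.

**Sure Thing:** If $E$ is partitioned into countably many events on all of which she returns the same verdict, then she returns that verdict on $E$.

**Continuity:** If $E_n\downarrow E\notin\mathcal N$ and $E\subseteq H$, then she accepts $H$ on $E_n$ for all large $n$. Likewise for rejection if $E\subseteq H^c$.

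**Theorem 4** *An agent satisfying Sure Thing is $\mathcal N$-consistent for $H$ if and only if she satisfies Continuity.*

Neither condition mentions sums, products, normalization, or an Archimedean principle. Nonetheless, by Theorem 3, an agent who satisfies both for every hypothesis has the null events of a Bayesian, provided $\mathcal N$ is proper.

## 4 Conclusions and Future Research

LP can be defended without priors, but a general guarantee of learning the truth brings them back. The exceptional sets of any estimator obeying LP are the null sets of a measure, and where the estimator is reliable, it follows a Bayesian. The conclusion about null sets survives the removal of numerical likelihoods and of every coherence axiom.

The experiments that establish these results are built to defeat a given method. A likelihoodist may therefore restrict her guarantee to a narrower class of models, and it is natural to ask how narrow the class must be. Does Theorem 1 hold for iid experiments with continuous likelihoods? Does Theorem 3 hold for inquiries whose questions are each settled by finitely many terms of a fixed data sequence? And if one demands a rate of convergence, how closely must an estimator follow its Bayesian?

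## References

E. S. Andersen and B. Jessen. Some limit theorems on set-functions. *Danske Vid. Selsk. Mat.-Fys. Medd.*, 25(5), 1948.

R. R. Bahadur. Examples of inconsistency of maximum likelihood estimates. *Sankhyā*, 20, 1958.

B. Balcar and T. Jech. Weak distributivity, a problem of von Neumann and the mystery of measurability. *Bulletin of Symbolic Logic*, 12, 2006.

G. Belot. Bayesian orgulity. *Philosophy of Science*, 80, 2013.

J. O. Berger and R. L. Wolpert. *The Likelihood Principle*. IMS, second edition, 1988.

A. Birnbaum. On the foundations of statistical inference (with discussion). *Journal of the American Statistical Association*, 57, 1962.

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33, 1962.

J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, 1949.

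Q. Feng. Homogeneity for open partitions of pairs of reals. *Transactions of the AMS*, 339, 1993.

T. S. Ferguson. An inconsistent maximum likelihood estimate. *Journal of the American Statistical Association*, 77, 1982.

D. A. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics*, 36, 1965.

D. Heath and W. Sudderth. On finitely additive priors, coherence, and extended admissibility. *Annals of Statistics*, 6, 1978.

S. M. Huttegger, S. Walsh, and F. Zaffora Blando. Schnorr randomness and effective Bayesian consistency and inconsistency. arXiv:2501.11210, 2025.

N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the AMS*, 278, 1983.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

M. A. Khan, A. P. Pedersen, and M. B. Stinchcombe. Almost-uniform Bayesian convergence to the truth is not characterized by countable additivity on conditional hitting times. arXiv:2609.20683, 2026.

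C. Mayo-Wilson and A. Saraf. Qualitative robust Bayesianism and the likelihood principle. arXiv:2009.03879, 2020.

S. Müller, P. Schlicht, D. Schrittesser, and T. Weinert. Lebesgue's density theorem and definable selectors for ideals. arXiv:1811.06489, 2019.

M. Nielsen. Convergence to the truth without countable additivity. *Journal of Philosophical Logic*, 50, 2021.

[QUOL] *Qualitative, Objective Likelihoodism*. Manuscript.

Y. Ritov, P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn. The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science*, 29, 2014.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

M. Scheepers. A direct proof of a theorem of Telgársky. *Proceedings of the AMS*, 123, 1995.

M. Talagrand. Maharam's problem. *Annals of Mathematics*, 168, 2008.

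S. Todorcevic. A problem of von Neumann and Maharam about algebras supporting continuous submeasures. *Fundamenta Mathematicae*, 183, 2004.

A. Wald. *Statistical Decision Functions*. Wiley, 1950.

## 5 Appendix

### 5.1 Quantitative Theorems

Fix an estimator $T$ obeying LP. Let $C_{++}$ be the set of strictly positive continuous functions on $\Theta$. Each is proportional to a likelihood function, so $T$ is defined on $C_{++}$ and is invariant under positive scaling. I write $\Lambda(u)$ for $\int u\,d\Lambda$.

I use Doob's theorem in the following form. In a solvable experiment, for any prior $Q$ and Borel set $G$, the posterior probability of $G$ tends to one, $P_\theta$-almost surely, for $Q$-almost every $\theta\in G$. Indeed, solvability makes $\theta$ almost surely a function of the data under the joint distribution, so Lévy's zero-one law applies. Taking $G$ in a countable base shows that the posterior concentrates at $Q$-almost every $\theta$.

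Fix a sequence of continuous functions $f_n:\Theta\to[1/3,2/3]$ that separates points and in which every term recurs infinitely often. In an **interleaved** experiment:

- observation $2n-1$ is a toss with success probability $f_n(\theta)$, independent of the past;
- observation $2n$ is specified by writing each current likelihood function as a finite sum of members of $C_{++}$, which become the new likelihood functions.

Every interleaved experiment is regular and solvable. The map $\theta\mapsto(f_n(\theta))_n$ embeds $\Theta$ homeomorphically in $[0,1]^{\mathbb N}$, and relative frequencies among the tosses estimate each coordinate consistently. So one may report a point whose image is nearest to the vector of frequencies.

**Lemma 1** *(a) A countable union of exceptional sets is exceptional. (b) A $\sigma$-ideal containing all Borel null sets of a finite measure $\mu$ is itself the family of Borel null sets of a finite measure.*

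**Proof:** (a) Given solvable regular experiments $\mathbb E_1,\mathbb E_2,\dots$, toss a fair coin until it lands heads, and run $\mathbb E_j$ if that takes $j$ tosses. This experiment is regular and solvable. By LP, the estimates of $T$ on the $j$th branch are its estimates in $\mathbb E_j$. That branch has probability $2^{-j}$ under every $\theta$, so the new failure set contains each old one.

(b) Choose a member $Z_0$ of the ideal with maximal $\mu$-measure. A Borel set $Z$ belongs to the ideal if and only if $\mu(Z\setminus Z_0)=0$. $\square$

A **certificate** for an open set $O$ is a finite signed measure $\Lambda$ with $\Lambda^+\neq0$ such that, for all $\ell\in C_{++}$, $\Lambda(\ell)>0$ implies $T(\ell)\in O$.

**Lemma 2** *Let $O$ be open. Let $p$ be either the supremum norm or the seminorm $u\mapsto\int|u|\,d\mu$ for a finite measure $\mu$. At least one of the following holds:*

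*(a) In some interleaved experiment, the functions $\theta\mapsto P_\theta(T_{2n}\in O)$ tend to zero with respect to $p$.*

*(b) There are a certificate $\Lambda$ for $O$ and a constant $c$ such that $\Lambda(u)\leq c\,p(u)$ for all continuous $u\geq0$.*

**Proof:** Let $\mathcal K$ be the set of finite sums, including the empty sum, of functions $\ell\in C_{++}$ with $T(\ell)\notin O$. By LP, $\mathcal K$ is a convex cone. For $\ell\in C_{++}$ and $\eta>0$, put

$$W(\ell,\eta)=\{\ell-u: u\in C_{++},\ p(u)<\eta\}.$$

This is a nonempty open convex subset of $C(\Theta)$.

Suppose $\mathcal K$ meets every $W(\ell,\eta)$. Build an interleaved experiment recursively. If there are $N$ strings of length $2n-1$, write each of their likelihood functions as $k+u$, with $k\in\mathcal K$, $u\in C_{++}$, and $p(u)<1/(nN)$. Split it into $u$ and the summands of $k$. Only the outcomes $u$ can yield an estimate in $O$, and their sum has $p$-value less than $1/n$. So (a) holds.

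Otherwise $\mathcal K$ misses some $W(\ell,\eta)$. The Hahn–Banach and Riesz theorems give a signed measure $\Lambda$ that is nonpositive on $\mathcal K$ and strictly positive on $W(\ell,\eta)$. Thus $\Lambda(u)<\Lambda(\ell)$ whenever $u\in C_{++}$ and $p(u)<\eta$. Taking $u$ to be a small multiple of $\ell$ gives $\Lambda(\ell)>0$, so $\Lambda$ is a certificate for $O$. Rescaling gives $\Lambda(u)\leq\Lambda(\ell)p(u)/\eta$ for all $u\in C_{++}$, and continuity extends this to all $u\geq0$. $\square$

**Lemma 3** *If $\Lambda$ is a certificate for $O$, then every $|\Lambda|$-null Borel set $Z$ disjoint from $\overline O$ is exceptional.*

**Proof:** Since $\Lambda^+\neq0$, there is $f\in C_{++}$ with $f\leq1$ and $\Lambda(f)>0$. Put

$$a=\min f,\qquad b_n=\tfrac13(a/12)^{n-1},\qquad \delta_n=b_n\Lambda(f)/4.$$

We first find continuous $g_n:\Theta\to[0,1]$ with $|\Lambda|(g_n)<\delta_n$ such that each $\theta\in Z$ has $g_n(\theta)=1$ for infinitely many $n$. Split the indices into infinitely many infinite sets, and treat each such set $n_1<n_2<\cdots$ as follows. Choose an open $U\supseteq Z$ with $|\Lambda|(U)<\delta_{n_1}$, and let $\rho(\theta)=d(\theta,\Theta\setminus U)$. Choose $r_j\downarrow0$ with $|\Lambda|\{0<\rho\leq r_j\}<\delta_{n_{j+1}}$. The compact sets

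$$D_1=\{\rho\geq r_1\},\qquad D_{j+1}=\{r_{j+1}\leq\rho\leq r_j\}$$

cover $U$ and satisfy $|\Lambda|(D_j)<\delta_{n_j}$. Outer regularity and Urysohn's lemma supply a suitable $g_{n_j}$ equal to one on $D_j$.

Now build an interleaved experiment in which every likelihood function $\ell$ after $2n-1$ observations is at least $b_n$. This holds for $n=1$. At observation $2n$, split $\ell$ into

$$\ell'=\tfrac14 b_n f+\tfrac12 g_n\ell\qquad\text{and}\qquad \ell-\ell'.$$

Both parts are at least $ab_n/4$, so the bound $b_{n+1}$ holds after the next toss. Since $\ell\leq1$, we have $\Lambda(\ell')\geq\delta_n-|\Lambda|(g_n)>0$, and hence $T(\ell')\in O$.

If $g_n(\theta)=1$, then $\ell'(\theta)\geq\ell(\theta)/2$. Summing over strings gives $P_\theta(T_{2n}\in O)\geq1/2$. For $\theta\in Z$ this happens infinitely often, while $\theta\notin\overline O$. So $T$ is inconsistent throughout $Z$. $\square$

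**Proof of Theorem 1:** Fix a countable base of open sets. If a basic set has no certificate, then Lemma 2, with the supremum norm, shows that it is exceptional. Let $\Theta_0$ be the set of points all of whose basic neighborhoods have certificates. By Lemma 1(a), $\Theta\setminus\Theta_0$ is exceptional.

By Lemma 1, it suffices to find a finite measure $\mu$ all of whose Borel null sets are exceptional. If $\Theta_0$ has at most one point, take counting measure on $\Theta_0$. Otherwise there are basic sets $O_1,O_2$ with disjoint closures and with certificates $\Lambda_1,\Lambda_2$. Take $\mu=|\Lambda_1|+|\Lambda_2|$. Any $\mu$-null Borel set $Z$ is the union of $Z\setminus\overline{O_1}$ and $Z\setminus\overline{O_2}$, and both are exceptional by Lemma 3.

Now let $T$ be a Bayes estimator for $Q$. If the posterior probability of a ball $B=B(x,\rho)$ exceeds $1-\eta$, the triangle inequality and minimality give

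$$d(T(\ell),x)\leq2(\rho+\eta\operatorname{diam}\Theta).$$

So Doob's theorem shows that exceptional sets are $Q$-null. Conversely, let $Z$ be a $Q$-null Borel set, and choose $x\notin Z$ in the support of $Q$. For any $r>0$ and sufficiently small $\rho,\eta$, the same bound shows that $\eta\,Q|_B-(1-\eta)\,Q|_{B^c}$ is a certificate for $B(x,r)$. By Lemma 3, $Z\setminus\overline{B(x,r)}$ is exceptional. Let $r\downarrow0$ and apply Lemma 1(a). $\square$

**Proof of Corollaries 1 and 2:** If all failure sets of $T$ lie in $\mathcal N$, then $\mathcal N$ contains the Borel $\pi_T$-null sets. Lemma 1(b) gives a measure, which is nonzero because $\mathcal N$ is proper. A Bayes estimator gives the converse.

For Corollary 2, note that outside the failure set of $T$, we have $d(T_n,T'_n)\to0$ in probability exactly when $T'$ is consistent. So $T'$ merges with $T$ exactly when every set exceptional for $T'$ is exceptional for $T$. $\square$

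**Proof of Example 2:** Suppose $\Lambda$ is a certificate for an open set $O$ that is not dense, and take $\ell\in C_{++}$ with $\Lambda(\ell)>0$. Add a continuous spike of height greater than $\max\ell$, supported outside $\overline O$ near a non-atom of $|\Lambda|$. If the spike is thin enough, the integral stays positive while every maximizer leaves $O$, a contradiction. So $\Theta_0=\emptyset$ in the proof of Theorem 1. $\square$

**Proof of Theorem 2:**

**2 ⇒ 1:** Fix a solvable regular experiment, and let $S$ be as in 2. By Doob's theorem, for $Q$-almost every $\theta\in S$, the posterior probability of $S\cap B(\theta,\eta)$ almost surely tends to one for every $\eta>0$. Hence $T_n\to\theta$. Since $\pi\ll Q$, the failure set has $\pi$-measure less than $\varepsilon$, and $\varepsilon$ was arbitrary.

**1 ⇒ 2:** Fix $k\geq1$. We claim that every Borel set $Z$ with $\pi(Z)>0$ contains a compact $G$ with $\pi(G)>0$ for which there is a finite measure $U$ such that $U(G)=0$ and, for all $\ell\in C_{++}$,

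$$\int_G\ell\,d\pi>\int\ell\,dU\quad\text{implies}\quad d(T(\ell),\theta)<1/k\ \text{ for all }\theta\in G.\tag{†}$$

Shrinking $Z$, assume it lies in an open set $O$ of diameter less than $1/k$. Apply Lemma 2 with $\mu=\pi|_Z$. Alternative (a) is impossible, because $P_\theta(T_{2n}\in O)\to1$ for $\pi$-almost every $\theta\in Z$. So $O$ has a certificate with $0\neq\Lambda^+\leq c\,\pi|_Z$. Choose a compact $G\subseteq Z$ of positive $\pi$-measure on which $\Lambda^-$ vanishes and $d\Lambda^+/d\pi$ is bounded away from zero. Rescale $\Lambda$ so that this density is at least one on $G$. Then $U=\Lambda^-$ satisfies (†).

For each $k$, take a maximal disjoint family $\mathcal G_k$ of such sets $G$, with associated measures $U_{k,G}$. The family is countable and covers $\pi$-almost all of $\Theta$. Let $Q$ be a mixture, with strictly positive weights, of $\pi$ and the normalizations of the nonzero $U_{k,G}$. Then $\pi\ll Q$, and $U_{k,G}\leq c_{k,G}\,Q$ for some constants $c_{k,G}$.

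Given $\varepsilon$, choose a compact $S_0$ with $\pi(S_0)>1-\varepsilon/2$ on which $d\pi/dQ\geq\gamma$ for some $\gamma>0$. Choose finite families $\mathcal G'_k\subseteq\mathcal G_k$ whose unions have $\pi$-measure greater than $1-\varepsilon2^{-k-1}$. The set

$$S=S_0\cap\bigcap_k\bigcup\mathcal G'_k$$

is compact and has $\pi(S)>1-\varepsilon$.

Given $r$, fix $k>1/r$. Choose $\eta>0$ smaller than the distances between distinct members of $\mathcal G'_k$, and such that $\gamma(1-\eta)>c_{k,G}\,\eta$ for all $G\in\mathcal G'_k$. Let $\theta\in S$ lie in $G\in\mathcal G'_k$, so that $S\cap B(\theta,\eta)\subseteq G\cap S_0$. Suppose $\ell$, scaled so that $\int\ell\,dQ=1$, gives $S\cap B(\theta,\eta)$ posterior probability greater than $1-\eta$. Since $U_{k,G}(G)=0$,

$$\int_G\ell\,d\pi\geq\gamma(1-\eta)>c_{k,G}\,\eta\geq\int\ell\,dU_{k,G}.$$

By (†), $d(T(\ell),\theta)<r$. $\square$

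### 5.2 Qualitative Theorems

A **submeasure** on a Boolean algebra is a finite, monotone, subadditive function $\nu$ with $\nu(0)=0$. It is **continuous** if $a_n\downarrow0$ implies $\nu(a_n)\to0$. A continuous submeasure on events is countably subadditive and tends to zero along every disjoint sequence. Besides standard descriptive set theory, I use two published theorems.

- **Todorcevic [2004].** A complete Boolean algebra carries a strictly positive continuous submeasure if and only if (i) its nonzero elements form a countable union of sets containing no infinite antichain, and (ii) it is weakly distributive. Condition (ii) means that, given countably many maximal antichains, every nonzero element lies above a nonzero element that meets only finitely many members of each.
- **Kalton and Roberts [1983].** Suppose a submeasure $\nu$ is **uniformly exhaustive**: for each $\varepsilon>0$ there is a finite bound on the size of disjoint families of elements of submeasure at least $\varepsilon$. Then there is a finite, finitely additive measure $\mu$ such that $\mu(a_n)\to0$ if and only if $\nu(a_n)\to0$, for every sequence $(a_n)$.

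In Lemmas 4–7, fix an agent who is $\mathcal N$-consistent for $H$. "Null" means "in $\mathcal N$." Call $H$ and $H^c$ the two **sides**, and say the agent **picks** $H$ when she accepts it and $H^c$ otherwise.

**Lemma 4** *Let $\mathcal C_1,\mathcal C_2,\dots$ be countable families of disjoint nonempty events, with each member of $\mathcal C_{k+1}$ contained in a member of $\mathcal C_k$. Suppose $C=\bigcap_k\bigcup\mathcal C_k$ lies within one side. Then only a null set of points of $C$ lie, for infinitely many $k$, in a member of $\mathcal C_k$ on which the agent picks the other side.*

**Proof:** Let $\Pi_0=\{\Theta\}$. Let $\Pi_k$ consist of the members of $\mathcal C_k$, together with the nonempty intersections of each side with the sets $E\setminus\bigcup\mathcal C_k$ for $E\in\Pi_{k-1}$. This is an inquiry. Consider the rule that picks the side containing $C$ on members of $\mathcal C_k$, and on any other cell picks the side containing that cell. It converges everywhere. So the inquiry decides $H$, and the agent's failure set is null. $\square$

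Taking $\mathcal C_k=\{E_k\}$ shows that the agent satisfies Continuity.

#### 5.2.1 From Consistency to a Submeasure

**Lemma 5** *If one side $W$ contains infinitely many disjoint non-null events, then the events of the other side $V$ carry a continuous submeasure that vanishes exactly on the null events.*

The game in the proof is a form of Jech's weak distributivity game. Fremlin showed that a winning strategy in it yields a submeasure when the countable chain condition holds [see Balcar and Jech, 2006]. Here the chain condition must be proved. Step 3 adapts an argument of Scheepers [1995], and Step 4 is the perfect set argument for open graphs [Feng, 1993].

**Proof:** If $V$ is null or countable, put positive summable weights on its non-null points. Otherwise, identify $V$ with Cantor space by a Borel isomorphism.

**Step 1: A game.** In round $k$, player I presents a decreasing sequence $(B_n)$ of events in $V$ with null intersection $Z_k$. Player II replies with one of its terms, $D_k$. Player II wins if $\limsup_kD_k$ is null. We give her a winning strategy.

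Fix disjoint non-null $A_1,A_2,\dots\subseteq W$, and call a union of infinitely many of them *ample*. Player II maintains a finite disjoint family $\mathcal C_k$ of events $A\cup B$, where each $A$ is ample and the possibly empty sets $B$ partition $V$. She starts with the single event $\bigcup_iA_i\cup V$.

In round $k$, put $B'_n=B_n\setminus Z_k$. For each current event $A\cup B$, choose disjoint ample sets $A',A''\subseteq A$ that avoid $A_1,\dots,A_k$. Since $A'\cup(B\cap B'_n)\downarrow A'$, Continuity implies that the agent picks $W$ on $A'\cup(B\cap B'_n)$ for all large $n$. Player II takes $n$ large enough for all the current events and replies $D_k=B_n$. She replaces each $A\cup B$ by

$$A'\cup(B\cap B'_n)\qquad\text{and}\qquad A''\cup(B\setminus B'_n).$$

Then $\bigcap_k\bigcup\mathcal C_k=V$, and every point of $D_k\setminus Z_k$ lies in a member of $\mathcal C_k$ on which the agent picks $W$. By Lemma 4, $\limsup_kD_k$ is null. Fix this strategy.

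**Step 2: Bounding.** Let $f:V\to\mathbb N^{\mathbb N}$ be Borel. Let I present the events $\{\theta:f(\theta)(k)>n\}$ in round $k$. The replies give $g\in\mathbb N^{\mathbb N}$ such that

$$\text{for all $\theta$ outside a null set, } f(\theta)(k)\leq g(k)\text{ for all but finitely many }k.\tag{‡}$$

So, up to a null set, $V$ is covered by countably many events $\{f\leq g'\}$, where $g'$ ranges over finite modifications of $g$.

It follows that every non-null event $B\subseteq V$ contains a non-null compact set. Indeed, $B$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection, whose inverse $f$ is Borel [Kechris, 1995, 13.7 and 15.2]. Extend $f$ to $V$ by a constant. The sets $B\cap\{f\leq g'\}$ are compact, and one of them is non-null.

**Step 3: Closed families of non-null compact sets.** Associate with each null compact set $K$ a move for I, namely a decreasing sequence of clopen sets with intersection $K$. At a position $p$ of the game, let $\mathcal V_p$ be the set of II's replies to these moves. It is countable because it consists of clopen sets. Select one move eliciting each reply. Only countably many positions can be reached using selected moves; call the set of them $\mathcal P$.

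Let $\mathcal L_p$ be the family of compact sets contained in no member of $\mathcal V_p$. It is closed in the space of compact subsets of $V$ with the Vietoris topology, which is compact and metrizable. It contains no null set. Moreover, every non-null compact $K$ belongs to $\mathcal L_p$ for some $p\in\mathcal P$. Otherwise I could use selected moves to elicit a reply containing $K$ in every round, and II would lose.

**Step 4: Linked families.** Call a family *linked* if no two of its members are disjoint, and *small* if it is a countable union of linked families. We show that each $\mathcal L_p$ is small.

Suppose not. Remove from $\mathcal L_p$ every basic open set whose intersection with $\mathcal L_p$ is small. The removed part is small, so the remainder $\mathcal L'$ is nonempty, and every open set that meets $\mathcal L'$ contains two disjoint members of $\mathcal L'$. Disjointness of compact sets is an open condition. So we can recursively choose open sets $O_s$ meeting $\mathcal L'$, for finite binary strings $s$, such that:

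- $O_s$ has diameter at most $2^{-|s|}$ and contains the closures of $O_{s0}$ and $O_{s1}$;
- every member of $O_{s0}$ is disjoint from every member of $O_{s1}$.

Each $z\in2^{\mathbb N}$ determines a set $K_z\in\mathcal L_p$. These sets are non-null, pairwise disjoint, and continuous in $z$. The map sending each point of $K_z$ to $z$ has a compact graph, so it is continuous on a compact domain. Compose it with a Borel bijection onto $\mathbb N^{\mathbb N}$, and extend by a constant. The result is a Borel $f:V\to\mathbb N^{\mathbb N}$ all of whose fibers are non-null. The fiber over $g+1$ contradicts (‡).

**Step 5: The submeasure.** By Steps 3 and 4, the non-null compact sets form a countable union of linked families $\mathcal G_j$. For every non-null event $B\subseteq V$, there is an index $j$ such that $B\setminus Z$ contains a member of $\mathcal G_j$ for every null $Z$. Otherwise, removing one null set for each $j$ would leave a non-null event with no non-null compact subset, contrary to Step 2.

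Two events $B,B'$ with the same index have non-null intersection. For if $Z=B\cap B'$ were null, then $B\setminus Z$ and $B'\setminus Z$ would contain disjoint members of $\mathcal G_j$.

So the algebra of events in $V$ modulo null events satisfies Todorcevic's condition (i). Its antichains are therefore countable and, being $\sigma$-complete, it is complete. For (ii), represent countably many maximal antichains by partitions of $V$, and let $f(\theta)(k)$ be the index of the cell containing $\theta$ in the $k$th partition. By Step 2, every non-null event has non-null intersection with some $\{f\leq g'\}$, and that set meets finitely many cells of each partition. Todorcevic's theorem now supplies the submeasure. $\square$

#### 5.2.2 From a Submeasure to a Measure

Call an event **diffuse** if it is non-null and all its points are null. A diffuse event $A$ splits into two non-null events. Otherwise, for each member $G$ of a countable family of events separating points, one of $A\cap G$ and $A\setminus G$ would be null, and deleting these null sets would leave at most one point. Hence $A$ contains infinitely many disjoint non-null events.

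In Lemmas 6 and 7, suppose $\nu$ is a continuous submeasure on $\Theta$ vanishing exactly on $\mathcal N$. Then a diffuse event $A$ has finite partitions into events of arbitrarily small submeasure. To see this, embed $A$ in Cantor space by a Borel injection. By continuity of $\nu$, every point has a neighborhood whose trace on $A$ has small submeasure, and compactness gives a finite cover.

Fix a non-null event $M_0$ within one side, called the **target**. Fix also disjoint non-null events $J_1,J_2,\dots$, disjoint from $M_0$, called **blocks**. Relative to this system:

- A **pair** $(M,R)$ consists of a non-null event $M\subseteq M_0$ and an event $R\subseteq\bigcup_mJ_m$ that has non-null intersection with all but finitely many blocks. Subpairs and disjointness are understood componentwise.
- A pair is **misleading** if, on $M\cup R$, the agent picks the side not containing $M_0$.
- A **budget** $\delta$ assigns a positive number to each block.
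- A **$\delta$-attack** on a pair is a finite, possibly empty, family of disjoint misleading subpairs $(M_i,R_i)$ such that $\nu(J\cap\bigcup_iR_i)<\delta(J)$ for every block $J$. Its **size** is $\nu(\bigcup_iM_i)$.
- A pair is **stable** if for every $\varepsilon>0$ there is a budget $\delta$ such that every $\delta$-attack on it has size less than $\varepsilon$.

Informally, within a stable pair one cannot mislead the agent about a large part of the target by leaving open a small set of other possibilities.

**Lemma 6** *Every system of target and blocks has a stable pair.*

**Proof:** Suppose not. We first show that every pair $(M,R)$ has countably many disjoint misleading subpairs whose first components cover $M$ up to a null set.

Choose budgets $\delta_1,\delta_2,\dots$ with $\sum_j\delta_j(J)<\nu(R\cap J)$ whenever the right side is positive. Start from $(M^1,R^1)=(M,R)$. If $M^j$ is null, we are done. Otherwise let $\sigma_j$ be the supremum of the sizes of $\delta_j$-attacks on $(M^j,R^j)$. Choose one of size at least $\sigma_j/2$, and remove its members to obtain $(M^{j+1},R^{j+1})$. By countable subadditivity, $R^\infty=\bigcap_jR^j$ has non-null intersection with every block with which $R$ does.

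If $M^\infty=\bigcap_jM^j$ were non-null, then $(M^\infty,R^\infty)$ would be an unstable pair. Attacks on it are attacks on every $(M^j,R^j)$, so some $\varepsilon>0$ would satisfy $\sigma_j\geq\varepsilon$ for all $j$. The disjoint events $M^j\setminus M^{j+1}$ would all have submeasure at least $\varepsilon/2$, contradicting continuity. So $M^\infty$ is null, as required.

Now start with the pair $(M_0,\bigcup_mJ_m)$. At stage $k$, delete $J_k$ from the second component of each current pair, and replace the resulting pair by misleading subpairs as above. Let $\mathcal C_k$ consist of the unions $M\cup R$ of the new pairs. Then $C=\bigcap_k\bigcup\mathcal C_k$ is contained in $M_0$ and differs from it by a null set. The agent picks the wrong side for every point of $C$ at every stage, contradicting Lemma 4. $\square$

**Lemma 7** *Let $X$ and $Y$ be diffuse events on opposite sides. Then some non-null $B\subseteq Y$ carries a finite countably additive measure that vanishes exactly on the null events in $B$.*

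**Proof:** We apply Lemma 6 twice, with the roles of the sides reversed.

The first system has target $X$, and its blocks are disjoint non-null events $Y_1,Y_2,\dots\subseteq Y$. Let $(M,R)$ be a stable pair for it. Fix $m_0$ such that $R\cap Y_m$ is non-null for all $m\geq m_0$.

Choose disjoint non-null $X_1,X_2,\dots\subseteq M$. The second system has target $R\cap Y_{m_0}$. Its blocks are all the $X_i$ together with the events $R\cap Y_m$ for $m>m_0$. Let $(M',R')$ be a stable pair for it.

Fix $i_0$ such that $A=R'\cap X_{i_0}$ is non-null. Take a budget $\delta$ for the first system such that every $\delta$-attack on $(M,R)$ has size less than $\nu(A)$. Choose a non-null $B\subseteq M'$ with $\nu(B)<\delta(Y_{m_0})$. We show that $\nu$ is uniformly exhaustive on $B$.

Given $\varepsilon>0$, take a budget $\delta'$ for the second system such that every $\delta'$-attack on $(M',R')$ has size less than $\varepsilon$. Partition $A$ into events $A_1,\dots,A_n$ of submeasure less than $\delta'(X_{i_0})$. Suppose, for a contradiction, that $B$ contains disjoint events $B_1,\dots,B_n$, each of submeasure at least $\varepsilon$.

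For each block $J\neq X_{i_0}$ of the second system with $R'\cap J$ non-null, choose a non-null subset of $R'\cap J$ of submeasure less than $\delta'(J)$. If $J=R\cap Y_m$, make its submeasure less than $\delta(Y_m)$ as well. Split each chosen subset into $n$ non-null parts, and let $G_j$ be the union of the $j$th parts. The events

$$E_j=A_j\cup B_j\cup G_j\qquad(j=1,\dots,n)$$

are disjoint.

In the second system, $(B_j,A_j\cup G_j)$ is a subpair of $(M',R')$ that respects the budget $\delta'$. If it were misleading, it would by itself be a $\delta'$-attack of size at least $\varepsilon$. So on each $E_j$ the agent picks the side containing $Y$.

In the first system, therefore, the $(E_j\cap X,E_j\cap Y)$ are disjoint misleading subpairs of $(M,R)$. They are pairs because $G_j$ has non-null intersection with all but finitely many $X_i$ and $Y_m$. Their second components together respect $\delta$: in $Y_{m_0}$ they lie within $B$, in later blocks the bound was imposed above, and they miss the earlier blocks. Their first components cover $A$. So they form a $\delta$-attack of size at least $\nu(A)$, a contradiction.

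The Kalton–Roberts theorem now gives a finitely additive measure on $B$ equivalent to $\nu$. It has the same null events, and it is countably additive because $\nu$ is continuous. $\square$

**Proof of Theorem 3:**

**2 ⇒ 1:** Accept $H$ on $E$ just in case $Q(H\cap E)>Q(H^c\cap E)$. If an inquiry decides $H$, then $H$ belongs to the $\sigma$-algebra its cells generate. Lévy's zero-one law gives convergence outside a $Q$-null set.

**1 ⇒ 2:** Suppose $\Theta$ does not contain infinitely many disjoint non-null events. Then it has finitely many non-null points, and the rest of $\Theta$ is null, since it cannot be diffuse. Let $Q$ be uniform on those points.

Otherwise, choose a hypothesis both of whose sides contain infinitely many disjoint non-null events. Apply Lemma 5 to each side and add the results. This gives a continuous submeasure $\nu$ vanishing exactly on $\mathcal N$. In particular, every disjoint family of non-null events is countable.

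Take a maximal disjoint family of non-null events each of which carries a finite measure vanishing exactly on its null events. If the complement of their union were non-null, it would be diffuse, because a non-null point could be added to the family. Splitting it into diffuse events $X,Y$ and applying Lemma 7 with $H=X$ would contradict maximality. So the complement is null. Let $Q$ be a mixture, with strictly positive weights, of the normalized measures.

For the theorem's last sentence, both sides of the given $H$ are diffuse, so Lemma 5 applies to them. A non-null complement of the maximal family would meet one side in a diffuse event $Y$. Lemma 7, with $X$ the other side, again gives a contradiction. No other hypothesis is used. $\square$

#### 5.2.3 Sufficient Conditions

**Proof of Theorem 4:** Necessity of Continuity was noted after Lemma 4. For sufficiency, I adapt Andersen and Jessen's [1948] proof of martingale convergence.

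Fix an inquiry that decides $H$, a rule that converges everywhere, a side $V$, and $k\geq1$. For $m\geq k$, let $E_m$ be the set of $\theta$ for which there is $n\geq m$ such that:

- the rule picks $V$ at stages $k,\dots,n$, and
- the agent picks the other side at stage $n$.

Taking the least such $n$ for each $\theta$ partitions $E_m$ into countably many cells on which the agent picks the other side. By Sure Thing, she does so on $E_m$ whenever it is nonempty.

The sets $E_m$ decrease to the set $Z_{V,k}$ on which the rule picks $V$ from stage $k$ onward while the agent picks the other side infinitely often. Since the rule converges, $Z_{V,k}\subseteq V$. Continuity therefore forces $Z_{V,k}$ to be null. The agent's failure set is the union of these countably many sets. $\square$
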